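\documentclass[preprint,a4paper,11pt,number,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{\bf Proof}
\newcommand{\ve}{\varepsilon}
\newcommand{\LR}{\Lambda_{\mathrm{RAS}}}

\begin{document}
\begin{frontmatter}
\title{Error amplification in the level-by-level solution of transportation problems for two multi-level hierarchies, and a simple parallelizable method which avoids it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forecasts classified by two hierarchies can be reconciled from the top down by solving a small transportation problem in every block of every level. Rotin, Gusakov and Gusakov suggested using alternate scaling of rows and columns in this way. In this article we ask how such a procedure propagates forecast errors. For one hierarchy the errors of the levels merely add. We prove that for two $b$-ary hierarchies of depths $g$ and $h$, with $b\ge4$, the worst-case amplification lies between $\frac12N(b-3)^{g+h-1}$ and $6N(b-\frac12)^{g+h-1}$, where $N=\binom{g+h-2}{g-1}$. For every $b\ge2$ the growth remains exponential on data whose largest and smallest entries have a bounded ratio, although a single scaling of such data is stable in every dimension. Solving the quadratic transportation problems exactly is also exponentially unstable. We then give an explicit non-iterative rule whose amplification is at most $4$ for all depths and all branching numbers.
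\end{abstract}
\end{frontmatter}

\section{Introduction}
It is a familiar fact of numerical analysis that an operation which is well conditioned when performed once may become unstable when it is repeatedly given its own output. An estimate for one step does not decide the matter: the worst cases of successive steps may or may not be compatible with each other.

In this article we study this question for the reconciliation of two-dimensional hierarchical forecasts. Rotin, Gusakov and Gusakov \cite{RGG} consider a matrix of sales forecasts, indexed by clients and products, which has to be adjusted to given row and column totals. They pose a quadratic transportation problem (QTP) and solve it approximately by scaling rows and columns in turn, a procedure known as RAS or iterative proportional fitting \cite{DS,Sink}. They find it insensitive to the dimension and to the spread of the entries, which they call turbulence. Their analysis covers hierarchies with two levels, and they remark, without details, that deeper ones can be treated by repeating the method. We ask whether its stability survives the repetition and, if it does not, what should be repeated instead.

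Let the clients and the products be the leaves of two rooted trees, with all leaves at depths $g\ge1$ and $h\ge1$ respectively. A \emph{cell} is a pair of nodes $(u,v)$, one from each tree. Its \emph{level} is the pair $(k,l)$ of their depths. Levels are ordered coordinatewise, and those with $kl=0$ are called \emph{boundary levels}. Replacing one of the two nodes by its children splits a cell into a \emph{family}, of which it is the \emph{parent}. Thus a cell has at most two parents. Replacing both nodes by their children gives a \emph{block} $\{(u_i,v_j)\}$. Its \emph{row cells} are $(u_i,v)$ and its \emph{column cells} are $(u,v_j)$. By the level of a block we mean that of its entries.

A \emph{table} $\bm X$ assigns a number $x_c$ to every cell $c$, and $\bm X^{k,l}$ denotes its part at level $(k,l)$. A table is \emph{coherent} if every family sums to its parent. The actual sales form an unknown non-negative coherent table $\bm Y$. The forecasts form a positive table $\bm A$, which need not be coherent. A \emph{reconciliation method} computes from $\bm A$ a non-negative coherent table $\bm X$. Writing $\|\cdot\|$ for the sum of the absolute values of the entries, we put
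\begin{equation}
e_{k,l}=\|\bm A^{k,l}-\bm Y^{k,l}\|,\qquad
E_{k,l}=\sum_{k'\le k,\;l'\le l}e_{k',l'},\qquad
\delta_{k,l}=\|\bm X^{k,l}-\bm Y^{k,l}\| .
\end{equation}
The \emph{amplification} of a method is the least $\Lambda\le\infty$ such that
\begin{equation}
\delta_{k,l}\le\Lambda E_{k,l}\qquad\text{for all }\bm A,\ \bm Y\text{ and all levels }(k,l).
\label{amp}
\end{equation}
Only the level $(k,l)$ and the coarser ones appear on the right. This expresses the purpose of working from the top down: volatile detailed forecasts must not spoil the aggregates. For instance, summing up the bottom forecasts has $\Lambda=\infty$.

\section{Level-by-level algorithm and its stability analysis}
\noindent
For a cell $c$ with parent $\pi$, let $a(c|\pi)$ be $a_c$ divided by the sum of the forecasts in the corresponding family. The algorithm keeps the forecast of the grand total and fills the other boundary levels by the usual proration \cite{AAH},
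\begin{equation}
x_c=x_\pi\,a(c|\pi).
\label{prorate}
\end{equation}
The remaining levels are treated in the order of increasing $k+l$. When a block is reached, the values $p_i$ of its row cells and $q_j$ of its column cells are known and have the same sum. The block is filled with a non-negative matrix having these margins, computed from its forecasts $(a_{ij})$.

The \emph{RAS rule} takes the matrix of the form $a_{ij}e^{\lambda_i+\mu_j}$ with margins $\bm p,\bm q$. For positive data this matrix exists, is unique, and is the limit of alternate row and column scaling \cite{Sink}. We denote the resulting amplification by $\LR$. Throughout this section every node other than a leaf has $b\ge2$ children.

A subscript $+$ denotes summation over an index. For a matrix $\bm M$ we write $\partial(\bm M)=\sum_i|m_{i+}|+\sum_j|m_{+j}|$. A coherent real table $\bm D$ is \emph{tangent} to $\bm Y$ if each of its blocks has the form
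\begin{equation}
d_{ij}=y_{ij}(\lambda_i+\mu_j),
\label{tangent}
\end{equation}
with $\lambda,\mu$ depending on the block. Tangent tables describe the response of the algorithm to small errors; see Lemma~\ref{lin} below.

\begin{theorem}\label{main}
Let $N=\binom{g+h-2}{g-1}$. If $b\ge4$, then
\begin{equation}
\tfrac12\,N\,(b-3)^{g+h-1}\;\le\;\LR\;\le\;6\,N\left(b-\tfrac12\right)^{g+h-1}.
\label{bounds}
\end{equation}
The upper bound also holds for $b=2,3$. For the lower bound it is enough that two forecasts, both at level $(1,0)$, be wrong.
\end{theorem}

\begin{pf}
\emph{Upper bound.} In a family with parent $\pi$ we have
\begin{equation}
\sum_c|y_\pi a(c|\pi)-y_c|\le\Big|y_\pi-\sum_c a_c\Big|+\sum_c|a_c-y_c|\le2\sum_c|a_c-y_c| .
\label{family}
\end{equation}
Hence $\delta_{k,0}\le\delta_{k-1,0}+2e_{k,0}$, and likewise on the other boundary. If $E'$ is the total forecast error on the boundary levels, it follows that
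\begin{equation}
\max_k\delta_{k,0}+\max_l\delta_{0,l}\le2E'.
\label{bdry}
\end{equation}
Put $\beta=b-\frac12$. In one block, Lemma~\ref{cut} gives
\[
\|\bm X-\bm A\|\le\beta\,\partial(\bm X-\bm A)\le\beta\,\partial(\bm X-\bm Y)+2\beta\|\bm A-\bm Y\|.
\]
Summation over the blocks of a level yields
\[
\delta_{k,l}\le\beta(\delta_{k,l-1}+\delta_{k-1,l})+2b\,e_{k,l},\qquad k,l\ge1 .
\]
There are at most $N$ increasing lattice paths from such a level to $(g,h)$. We unroll the recurrence and use (\ref{bdry}) and $\sum_{i\ge0}\beta^{-i}\le3$:
\[
\delta_{g,h}\le N\beta^{g+h-1}\Big(\frac{2b}{\beta}(E_{g,h}-E')+6E'\Big)\le6N\beta^{g+h-1}E_{g,h}.
\]
The same argument gives a smaller constant at every coarser level.

\emph{Construction of the sales.} Fix a small $\ve>0$ and call $t=k+l$ the rank of a cell. The grand total equals $1$. Every other cell will be of one of four types, \emph{heir}, \emph{link}, \emph{stop} or \emph{plain}, subject to the following condition.
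\begin{itemize}
\item[(T)] Every family contains exactly one heir and exactly one stop. It contains no link if its parent is a stop, and exactly one link otherwise.
\end{itemize}
At rank $t$ we prescribe the values
\[
\text{plain: }\ve^{2t},\qquad
\text{link: }\ve^{2t}+\ve^{2t-1},\qquad
\text{stop: }\ve^{2t}-\ve^{2t+1}.
\]
A family of rank $t$ satisfying (T) sums to its parent $\pi$ if and only if its heir has the value
\begin{equation}
\tilde y_\pi-\ve^{2t-1}-(b-1)\ve^{2t}+\ve^{2t+1},
\label{heir}
\end{equation}
where $\tilde y_\pi=\ve^{2t-2}$ if $\pi$ is a stop and $\tilde y_\pi=y_\pi$ otherwise. Note that a stop and a plain cell of the same rank have the same $\tilde y$.

On the boundary levels we assign the types in any way compatible with (T) and use (\ref{heir}). Now consider a block whose row and column cells have been defined. They form two families with a common parent. So their heirs have equal values, and either both contain a link or neither does. Since $b\ge4$, we can number the rows and the columns from $1$ to $b$ so that
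\begin{itemize}
\item the stop column has number $1$ and the stop row has number $b$,
\item the link row and the link column, if present, have number $2$,
\item the heir row and the heir column have number $b-1$.
\end{itemize}
Declare the entries $(i,i)$ to be heirs and the entries $(i,i+1)$, $i<b$, to be links. Declare $(1,b)$ and the entries $(i+1,i)$, $i<b$, to be stops. All other entries are plain. Only row $b$ and column $1$ have no link, so (T) holds in every row and column. The row cell $i$ and the column cell $i$ have the same $\tilde y$. Therefore (\ref{heir}) gives the same value for the entry $(i,i)$ in both directions, and the block has the required margins.

This defines a coherent table $\bm Y$. For small $\ve$, induction in (\ref{heir}) shows that every heir of rank $t$ is at least $\ve^{2t-2}/2$. In particular $\bm Y$ is positive.

\emph{Propagation of the error.} Let $\bm w$ equal $1$ at the link of level $(1,0)$, $-1$ at the heir of that level, and $0$ elsewhere. Let $\bm D_\ve$ be the tangent table it generates in Lemma~\ref{lin}. We claim that, as $\ve\to0$, $\bm D_\ve$ tends to a table $\bm D_0$ which vanishes on all stops and plain cells. On the boundary this is clear, because a cell which is not an heir receives a fraction $O(\ve)$ of its parent. Moreover, the link of level $(1,0)$ is the only boundary link with a non-zero limit.

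Suppose that the margins of a block of rank $t$ have limits $P_i,Q_j$. The heirs and links of the block form a spanning path in the bipartite graph of rows and columns. So there is a unique matrix $(d^0_{ij})$ supported on this path with margins $P_i,Q_j$. Choose $\lambda,\mu$ so that $y_{ij}(\lambda_i+\mu_j)=d^0_{ij}$ on the path. There $y_{ij}\ge\ve^{2t-1}$, whence $\lambda_i+\mu_j=O(\ve^{1-2t})$ for all $i,j$. Off the path $y_{ij}\le\ve^{2t}$. Consequently the matrix $y_{ij}(\lambda_i+\mu_j)$ tends to $(d^0_{ij})$. Its difference from the block of $\bm D_\ve$ has the form (\ref{tangent}) and has margins tending to zero. By Lemma~\ref{cut} this difference tends to zero, which proves the claim by induction.

On the links of the block we have $d^0_{i,i+1}=\sum_{m\le i}(P_m-Q_m)$. The numbers $P_m-Q_m$ vanish for $m\notin\{2,b-1\}$ and have sum zero. Hence the $b-3$ links with $2\le i\le b-2$ carry the value $P_2-Q_2$, and the other two carry zero. Let $S_{k,l}$ be the sum of $\bm D_0$ over the links of level $(k,l)$. Every link of level $(k,l-1)$ is row cell number $2$ of exactly one block of level $(k,l)$, and a row cell number $2$ which is not a link is plain. The same holds for columns. Therefore
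\[
S_{k,l}=(b-3)(S_{k,l-1}-S_{k-1,l}),\qquad k,l\ge1,
\]
with $S_{1,0}=1$ and all other boundary values zero. Each of the $N$ paths from $(1,1)$ to $(g,h)$ collects $g-1$ minus signs, so $|S_{g,h}|=N(b-3)^{g+h-1}$. Since $\|\bm w\|=2$, Lemma~\ref{lin} gives the lower bound. $\Box$
\end{pf}

The first lemma is the standard level-set argument for electrical flows; compare \cite{KM}.

\begin{lemma}\label{cut}
Let $\bm M$ be a $b\times b$ matrix in which $m_{ij}$ has the same sign (positive, negative or zero) as $\lambda_i+\mu_j$. Then $\|\bm M\|\le(b-\frac12)\,\partial(\bm M)$.
\end{lemma}

\begin{pf}
Place row $i$ at the point $\lambda_i$ and column $j$ at the point $-\mu_j$. There are at most $2b-1$ gaps between consecutive points. For $z$ in a gap, the sum of $|m_{ij}|$ over the pairs separated by $z$ equals
\[
\sum_{i:\,\lambda_i>z}m_{i+}-\sum_{j:\,-\mu_j>z}m_{+j}.
\]
This is a partial sum of the numbers $m_{i+}$ and $-m_{+j}$, whose total is zero. So it is at most $\partial(\bm M)/2$. Every pair with $m_{ij}\ne0$ is separated by at least one gap. $\Box$
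\end{pf}

\begin{lemma}\label{lin}
Let $\bm Y$ be positive and coherent.
\begin{itemize}
\item[a)] Any coherent real values on the boundary levels extend to a unique table $\bm D$ tangent to $\bm Y$. The extension is linear, and $\bm D^{k,l}$ depends only on the boundary values and the entries of $\bm Y$ at levels $\le(k,l)$.
\item[b)] Let $\bm w\ne0$ be given on one boundary level other than $(0,0)$, with zero sum in each family. Prorate it to the finer levels of the same boundary in the proportions of $\bm Y$, put zero on the other boundary levels, and let $\bm D$ be the tangent extension. Let $\bm A=\bm Y+\tau\bm w$ on the level of $\bm w$ and $\bm A=\bm Y$ elsewhere. Then the RAS rule gives $\delta_{g,h}/E_{g,h}\to\|\bm D^{g,h}\|/\|\bm w\|$ as $\tau\to0$.
\end{itemize}
\end{lemma}

\begin{pf}
The matrices (\ref{tangent}) form a space of dimension $2b-1$, as do the pairs of margins with equal sums. By Lemma~\ref{cut}, the map which takes such a matrix to its margins is injective, hence bijective. This proves a) by induction over the levels.

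The same map is the derivative at zero of the margins of $y_{ij}e^{\lambda_i+\mu_j}$. By the inverse function theorem and the uniqueness of the scaling, the RAS solution is differentiable in the margins near those of $\bm Y$, with a derivative of the form (\ref{tangent}). For $\tau=0$ the algorithm returns $\bm Y$. So for small $\tau$ it returns $\bm Y+\tau\bm D+o(\tau)$, while $E_{g,h}=|\tau|\,\|\bm w\|$. $\Box$
\end{pf}

\begin{rmk}
Let $g=h$, so that the bottom matrix has order $n=b^h$. Up to factors polynomial in $h$, the bounds (\ref{bounds}) grow as $(2b-6)^{2h}$ and $(2b-1)^{2h}$. For $b\ge7$ the amplification therefore grows faster than the number $n^2$ of bottom cells. For $b\ge\max(4,g+h)$ the two bounds agree up to an absolute factor.
\end{rmk}

Define the \emph{turbulence} of a positive table as the largest ratio of two entries on the same level. In the example above it is enormous, and one might hope that the instability is confined to such data. This is not so.

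\begin{theorem}\label{turb}
For every $b\ge2$ and $0<\theta<1$ there are $\kappa<\infty$ and $c_0>0$ with the following property. For all $g=h\ge2$ there are tables $\bm Y$ and $\bm A$ of turbulence at most $\kappa$, which differ only at level $(0,2)$, and for which the RAS rule gives
\[
\delta_{h,h}\ge c_0\,n^{\theta}E_{h,h}>0,\qquad n=b^h .
\]
\end{theorem}

\begin{pf}
We construct a fixed pattern which amplifies an error and passes it to submatrices where the pattern equals its own mean. The pattern can then be repeated inside these submatrices without increasing the turbulence.

\emph{The pattern.} Choose $s\ge2$ such that $M=b^{s-1}$ satisfies $M/5\ge b^{\theta(s+1)}$, and put $B=b^s$. Regard the leaves as words in the digits $0,\dots,b-1$. In a client word $u$, let $i\in\{0,\dots,B-1\}$ be the number formed by the first $s$ digits, and let $\xi$ be digit number $s+2$. In a product word $v$, let $\eta$ be the first digit, and let $j$ be the number formed by the next $s$ digits. With $i,j$ taken modulo $B$, set
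\[
G(u,v)=\begin{cases}
b(B-1),& j=i\text{ and }\xi=\eta,\\
1,& j=i+1,\\
0,&\text{otherwise.}
\end{cases}
\]
Every row and every column of $G$ has mean $1$. A \emph{window} is a cell of level $(s,s+1)$ with $j=i+1$. It is specified by $i$ and $\eta$. Inside a window, let $u',v'$ denote the remaining parts of the two words. The second digit of $u'$ is $\xi$.

Fix a small $\ve>0$. For depths $g,h\ge r(s+1)+2$ define $f_r$ by $f_0=1$ and
\[
f_r(u,v)=\begin{cases}
f_{r-1}(v',u')&\text{inside each window},\\
\ve+(1-\ve)G(u,v)&\text{elsewhere.}
\end{cases}
\]
By induction, all rows and columns of $f_r$ have mean $1$, and $\ve\le f_r\le bB$. The coherent table $\bm Y_r$ with bottom matrix $f_r$ thus has turbulence at most $\kappa=bB/\ve$.

Call a coherent table \emph{admissible} if the row sums of its bottom matrix are all equal and the column sums depend only on the second digit of $v$. Take the $b$ totals corresponding to the values of this digit and subtract their mean. We call the resulting vector $\bm w=(w_0,\dots,w_{b-1})$ the \emph{profile} of the table. We shall prove that, for a suitable $\ve=\ve(b,s)$, every admissible $\bm D$ tangent to $\bm Y_r$ satisfies
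\begin{equation}
\|\bm D^{g,h}\|\ge\tfrac12(M/5)^r\|\bm w\|.
\label{growth}
\end{equation}
For $r=0$ this follows from the triangle inequality.

\emph{One round.} Let $\bm D$ be admissible and tangent to $\bm Y_1$. Permuting the values of any one digit not involved in $i,\xi,\eta,j$ preserves $\bm Y_1$ and the boundary values of $\bm D$. By uniqueness in Lemma~\ref{lin}, the bottom entries of $\bm D$ depend only on $i,\xi,\eta,j$. So the transpose of the restriction of $\bm D$ to a window is admissible. Denote its profile by $\bm w^{i,\eta}$. We claim that for small $\ve$
\begin{equation}
\sum_{i,\eta}\|\bm w^{i,\eta}\|\ge\frac M5\,\|\bm w\|.
\label{gain}
\end{equation}
Subtracting a multiple of $\bm Y_1$ changes none of these profiles, so assume that $\bm D$ has total zero. The maps $\bm w\mapsto\bm w^{i,\eta}$ are linear. They do not depend on $g,h$, because the levels of $\bm Y_1$ up to $(s+2,s+1)$ depend on $g,h$ only through a common factor. We compute their limits as $\ve\to0$.

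Since $\bm w$ has sum zero, there are unique numbers $F_j$, indexed modulo $B$, with
\begin{equation}
F_{j-1}-F_j=\frac{w_{\lfloor j/M\rfloor}}{M}\quad(0\le j<B),\qquad
\sum_{\alpha=1}^{b}F_{\alpha M-1}=0 .
\label{F}
\end{equation}
Define a coherent table $\bm D_0$ as follows. For each $i$ and $\eta$, spread the amount $F_i/b$ evenly over the bottom cells with $\xi=\eta$, $j=i+1$, and the amount $-F_i/b$ evenly over those with $\xi=\eta$, $j=i$. By (\ref{F}), $\bm D_0$ has the same boundary values as $\bm D$. It vanishes wherever the coherent table $\bm G$ with bottom matrix $G$ does.

We verify that every block of $\bm D_0$ has the form (\ref{tangent}) with $\bm G$ in place of $\bm Y$. This is automatic if the support of the block of $\bm G$, viewed as a bipartite graph, is a forest. Let $(k,l)$ be the level of the block.
\begin{itemize}
\item If $l=1$, the block of $\bm D_0$ is zero.
\item If $k=s+1$ or $k>s+2$, each of the two blocks has identical rows. If $l>s+1$, each has identical columns. We take $\lambda=0$ or $\mu=0$ respectively.
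\end{itemize}
In the remaining cases $2\le l\le s+1$, so $\eta$ is fixed within the block.
\begin{itemize}
\item If $k=s+2$, then $i$ is fixed too. The support consists of at most one column and one further entry, and is a forest.
\item If $(k,l)=(1,2)$, the support is the cycle formed by the entries $(\alpha,\alpha)$ and $(\alpha,\alpha+1)$, with $\alpha$ taken modulo $b$. On each of these two sets the block of $\bm G$ is constant. The entries of $\bm D_0$ there are $\mp F_{(\alpha+1)M-1}/b$, and they sum to zero on each set by (\ref{F}). So the alternating sum of the ratios $\bm D_0/\bm G$ around the cycle vanishes, which is the condition for $\lambda,\mu$ to exist.
\item Otherwise $k\le s$, and the support is the image of a subset of the points $(i,i)$ and $(i,i+1)$. Apart from $(B-1,0)$, these points form a chain in the coordinatewise order, and so do their images. A chain is a forest, since its largest element is alone in its row or in its column. The point $(B-1,0)$ is the only one with $i\ge B-M$ and $j<M$. If it is present, its image is therefore alone in its column when $k\ge2$, and alone in its row when $l\ge3$. The support is again a forest.
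\end{itemize}
With these $\lambda,\mu$, the matrices (\ref{tangent}) formed with $\bm Y_1$ tend to the blocks of $\bm D_0$ as $\ve\to0$. As in Theorem~\ref{main}, Lemma~\ref{cut} and induction over the levels give $\bm D\to\bm D_0$. Hence $\bm w^{i,\eta}$ tends to the vector with coordinates $(F_i/b)(\mathbf 1_{\xi=\eta}-1/b)$, and
\[
\lim_{\ve\to0}\sum_{i,\eta}\|\bm w^{i,\eta}\|=2\Big(1-\frac1b\Big)\sum_i|F_i|\ge\sum_i|F_i| .
\]
For $\alpha M\le i<(\alpha+1)M$ the numbers $F_i$ form an arithmetic progression with difference $-w_\alpha/M$. Pairing its terms from the two ends, we see that their absolute values sum to at least $|w_\alpha|\lfloor M^2/4\rfloor/M$. Now $\lfloor M^2/4\rfloor/M>M/5$ for $M\ge2$, and the convergence of our linear maps is uniform on $\|\bm w\|=1$. This proves (\ref{gain}) for some $\ve$, which we now fix.

\emph{Repetition.} Let $\bm D$ be admissible and tangent to $\bm Y_r$, $r\ge1$. The inserted copies of $f_{r-1}$ have row and column means $1$. Therefore $\bm Y_r$ agrees with $\bm Y_1$ at all levels with $k\le s$ or $l\le s+1$. By Lemma~\ref{lin}a), at these levels $\bm D$ agrees with the table tangent to $\bm Y_1$ that has the same boundary values. These levels include $(g,s+1)$ and $(s,h)$, which record the row and column sums of the windows. So the transposed restrictions of $\bm D$ to the windows are admissible, and their profiles satisfy (\ref{gain}). They are tangent to $\bm Y_{r-1}$, and the windows are disjoint. Inequality (\ref{growth}) follows by induction.

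Finally, take $r=\lfloor(h-2)/(s+1)\rfloor$, so that $(M/5)^r\ge b^{\theta(h-s-2)}$. Choose a profile $\bm w\ne0$ and give the cell $(\eta,\alpha)$ of level $(0,2)$ the perturbation $w_\alpha/b$. This perturbation has norm $\|\bm w\|$ and generates an admissible tangent table with profile $\bm w$. Lemma~\ref{lin}b) with small $\tau$ proves the theorem with $c_0=\frac14b^{-\theta(s+2)}$. $\Box$
\end{pf}

\begin{rmk}\label{once}
Both effects are caused by the repetition. Suppose that $g=h$, and that we prorate along the two boundaries and then scale the whole bottom matrix $\bm A$ once. By (\ref{bdry}) and Lemma~\ref{cut}, with $n$ in place of $b$, the bottom error is at most $2nE_{h,h}$.

If $\bm A$ has turbulence at most $\kappa$, this error is at most $(4\kappa+1)E_{h,h}$ for every $n$. To see this we use the contraction underlying Theorem~1 of \cite{RGG}. Normalize $\mu$ so that $\bm Z=(a_{ij}e^{\mu_j})$ has the same total as $\bm A$. The column sums of $\bm Z-\bm A$ form a zero-sum vector of norm $\zeta=\|\bm Z-\bm A\|$. The row sums are its image under a column-stochastic matrix with entries at least $1/(n\kappa)$, so they have norm at most $(1-1/\kappa)\zeta$. Let $V_p,V_q$ be the row and column parts of $V=\partial(\bm X-\bm A)\le2E_{h,h}$. Since $\bm X$ is a row scaling of $\bm Z$,
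\[
\|\bm X-\bm Z\|\le V_p+(1-1/\kappa)\zeta,\qquad \zeta\le V_q+\|\bm X-\bm Z\|.
\]
Thus $\zeta\le\kappa V$ and $\|\bm X-\bm A\|\le2\kappa V$, which gives the bound. A single scaling does not achieve (\ref{amp}), however, since the intermediate levels then inherit the errors of the bottom forecasts.
\end{rmk}

The RAS rule was introduced in \cite{RGG} as a substitute for the \emph{QTP rule}, which minimizes $\sum(x_{ij}-a_{ij})^2$ over the non-negative matrices with margins $\bm p,\bm q$. Returning to the exact problem does not restore stability (see Appendix).

\begin{theorem}\label{qtp}
For $b\ge3$ and $g=h$, the amplification of the QTP rule is at least $(2-2/b)^h/(2h+1)$.
\end{theorem}

\section{Estimation of the error for the minimum rule}
\noindent
We now allow arbitrary branching. We keep the algorithm of Section~2 and change only the way a block is filled. Put
\begin{equation}
z_{ij}=a_{ij}\min\Big(\frac{p_i}{a_{i+}},\,\frac{q_j}{a_{+j}}\Big),\qquad
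x_{ij}=z_{ij}+\frac{(p_i-z_{i+})(q_j-z_{+j})}{p_+-z_{++}},
\label{minrule}
\end{equation}
where the last fraction is zero if its denominator is zero. The residuals $p_i-z_{i+}$ and $q_j-z_{+j}$ are non-negative and have equal sums. So $(x_{ij})$ is non-negative and has exactly the required margins. We call (\ref{minrule}) the \emph{minimum rule}.

Trimming a matrix and completing it by a matrix of rank one is the idea of the rounding procedure of Altschuler, Weed and Rigollet \cite{AWR}. There a row factor and a column factor are applied in succession. Taking the smaller of the two factors has the effect that the shortfall in a cell is inherited along one chain of parents. In Theorem~\ref{main}, by contrast, it accumulates over all lattice paths.

\begin{theorem}\label{stable}
For any two hierarchies, the minimum rule satisfies $\delta_{k,l}\le4E_{k,l}$ at every level.
\end{theorem}

\begin{pf}
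Let $o$ be the cell of level $(0,0)$. By (\ref{prorate}) and (\ref{minrule}), every other cell satisfies
\begin{equation}
x_c\ge\min_\pi x_\pi\,a(c|\pi),
\label{key}
\end{equation}
where $\pi$ runs over the parents of $c$. Write $t^+=\max(t,0)$. For cells with $y_c>0$ define
\[
\phi_c=\Big(1-\frac{x_c}{y_c}\Big)^{+},\qquad
\omega(c,\pi)=\Big(1-\frac{y_\pi a(c|\pi)}{y_c}\Big)^{+},\qquad
W_c=\sum_\pi\omega(c,\pi),
\]
and put $\phi_c=W_c=0$ if $y_c=0$. If $y_c>0$ and $\pi$ attains the minimum in (\ref{key}), then
\[
\frac{x_c}{y_c}\ge\frac{x_\pi}{y_\pi}\cdot\frac{y_\pi a(c|\pi)}{y_c}
\ge(1-\phi_\pi)(1-\omega(c,\pi))\ge1-\phi_\pi-W_c .
\]
Hence $\phi_c\le\phi_\pi+W_c$. We follow minimizing parents from $c$ up to $o$. This chain passes through distinct cells containing $c$, so
\[
\phi_c\le\phi_o+\sum_{c'}W_{c'},
\]
where the sum is over all cells $c'\ne o$ which contain $c$ and lie at its level or a coarser one. We multiply by $y_c$ and sum over level $(k,l)$. Since $\bm Y$ is coherent, we get
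\begin{equation}
\sum_{c\text{ at }(k,l)}(y_c-x_c)^+\le(y_o-x_o)^+
+\sum_{(0,0)<(k',l')\le(k,l)}\ \sum_{c'\text{ at }(k',l')}y_{c'}W_{c'} .
\label{deficit}
\end{equation}
In a family with parent $\pi$ the numbers $y_c-y_\pi a(c|\pi)$ have sum zero. By (\ref{family}), their positive parts sum to at most $\sum_c|a_c-y_c|$. A cell belongs to at most two families, so the inner sum in (\ref{deficit}) is at most $2e_{k',l'}$. Finally, $x_o=a_o$ and
\[
\delta_{k,l}=2\sum_{c\text{ at }(k,l)}(y_c-x_c)^++x_o-y_o\le e_{0,0}+4(E_{k,l}-e_{0,0}).\quad\Box
\]
\end{pf}

\begin{rmk}
The constant $4$ is exact for this rule. Take $b=2$, $g=h=1$, correct boundary forecasts, and the blocks $\bm Y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\bm A=\left(\begin{smallmatrix}\tau&1\\1&\tau^2\end{smallmatrix}\right)$ with small $\tau>0$. Then $\delta_{1,1}=4\tau/(1+\tau)$ and $E_{1,1}=\tau+\tau^2$.
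\end{rmk}

\begin{rmk}
On $b$-ary hierarchies no method has amplification below $2-2/b$. Take $a_o=1$ and let all forecasts of level $(1,0)$ tend to zero. Finite amplification forces $x_o=1$, so some cell of level $(1,0)$ receives at most $1/b$. It remains to put the whole unit of sales into that cell.
\end{rmk}

The proof extends to other systems of aggregation. Let the levels be any collection of partitions of a finite set which includes the coarsest and the finest partition. Write $\sigma<\rho$ if $\rho$ strictly refines $\sigma$. Coherence means agreement under summation between comparable levels, and amplification is defined as in (\ref{amp}). Suppose that every level has at most $m$ immediate predecessors.

\begin{theorem}\label{crit}
A method with finite amplification exists if and only if, for every level $\rho$, any non-negative coherent values on the levels $\sigma<\rho$ are the sums of some non-negative values on $\rho$. In that case there is a method with amplification at most $2m$.
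\end{theorem}

\begin{pf}
Assume the condition. The parents of a cell of level $\rho$ are the cells containing it at the immediate predecessors of $\rho$. Put $x_o=a_o$ and, level by level, $z_c=\min_\pi x_\pi a(c|\pi)$. Subtracting the sums of $z$ from the values already found on the levels $\sigma<\rho$ leaves non-negative coherent values. Extend these to $\rho$ and add $z$. Then (\ref{key}) holds, and the proof of Theorem~\ref{stable} applies with $m$ families in place of two.

Conversely, let a method have finite amplification. Take positive coherent values on the levels $\sigma<\rho$ as the forecasts there, and choose the other forecasts arbitrarily. For each $\sigma<\rho$ there are sales $\bm Y$ with $\bm Y^\sigma=\bm A^\sigma$, and for these $E_\sigma=0$. Hence $\bm X^\sigma=\bm A^\sigma$ for all $\sigma<\rho$, and $\bm X^\rho$ is the required extension. For non-negative values, add a small multiple of the counting measure and pass to the limit by compactness. $\Box$
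\end{pf}

\section{Numerical illustration}
\noindent
Table~\ref{tab} evaluates the bounds proved above for $b=10$ and $g=h$. Its entries come from the formulas, not from simulations. The third line has a million bottom cells, which is about the largest size tested in \cite{RGG}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c||c|c|}
\hline
$h$ & $n^2$ & $\LR\ge$ & $\LR\le$ & single scaling & minimum rule\\
\hline
1 & $10^2$ & $3.5$ & $57$ & $\le20$ & $\le4$\\
2 & $10^4$ & $343$ & $1.1\cdot10^4$ & $\le200$ & $\le4$\\
3 & $10^6$ & $50\,421$ & $2.8\cdot10^6$ & $\le2\,000$ & $\le4$\\
4 & $10^8$ & $8\,235\,430$ & $8.4\cdot10^8$ & $\le20\,000$ & $\le4$\\
\hline
\end{tabular}
\caption{Worst-case amplification. The column for a single scaling (Remark~\ref{once}) refers to the bottom level only.}
\label{tab}
\end{table}

The minimum rule needs a bounded number of arithmetic operations per cell. All blocks with the same $k+l$ are independent, so the whole reconciliation takes $g+h$ parallel rounds.

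\section{Conclusions}
\noindent
Top-down proration on one tree has long been in use \cite{AAH}, and it is known that errors only add there. For example, He, Vershynin and Zhu \cite{HVZ} prove an additive bound, in the Wasserstein distance, for a top-down consistency procedure on a binary tree. Crossed hierarchies are usually reconciled by a global least squares problem, with or without non-negativity constraints \cite{HLW,WTH,WJKM}, or by alternating between the hierarchies \cite{DG}. In those methods the detailed forecasts influence the aggregates. Theorem~\ref{stable} shows that the additive bound of the one-tree case can be kept for two trees, together with non-negativity.

The stability of a single scaling has been studied in detail \cite{DDD,EN,DLP}. For a single rounding, Lemma~7 of \cite{AWR} bounds the correction by twice the discrepancy of the margins. Iterating such one-step estimates gives bounds which are exponential in the depth. Theorems~\ref{main}--\ref{qtp} show that for the RAS and QTP rules exponential growth really occurs, while the minimum rule avoids it. We know of no earlier lower bound of this kind, and of no earlier bound (\ref{amp}) for two hierarchies which is independent of their depths.

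The authors of \cite{RGG} also expect an extension to more than two hierarchies. If only the one-dimensional margins of an $m$-index table are prescribed, the condition of Theorem~\ref{crit} holds and the amplification is at most $2m$. If all crossed levels of three hierarchies are present, it fails by the classical example of Vorob'ev's theory \cite{Vor}. Three pairwise tables equal to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ have the same margins, but three binary indices cannot be pairwise different. No method satisfies (\ref{amp}) in that case.

Our lower bounds are worst-case statements about small errors, and they do not describe typical sales data. We have assumed positive forecasts, so prescribed zeros are not treated. It remains open to find the exact growth rate in Theorem~\ref{main}, to decide whether the RAS rule is stable when the turbulence is close to $1$, and to find the best constant over all methods, which lies between $2$ and $4$ when the branching is unrestricted.

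\section{Appendix}
\noindent
Here we prove Theorem~\ref{qtp}. Let $\bm C$ be the $b\times b$ matrix with ones in the first row and the first column and zeros elsewhere. Let the bottom matrix of $\bm Y$ be its $h$-th Kronecker power. Define a matrix $\bm K$ by
\[
K_{11}=\frac{b-2}{b},\qquad K_{i1}=K_{1i}=-\frac1b,\qquad K_{ij}=0\qquad(i,j\ge2).
\]
All its row and column sums equal $-1/b$.

We construct a coherent table $\bm D$ through its levels $(k,k)$. The grand total is $-1$. A cell with value $d<0$ is replaced by the block $|d|\bm K$, and a cell with value $d\ge0$ by the constant block with entries $d/b^2$. Each of these blocks has all row and column sums equal to $d/b$. By induction, level $(k,l)$ with $k>l$ is obtained by dividing every cell of level $(l,l)$ into equal parts, and similarly for $k<l$.

The negative bottom entries of $\bm D$ have total $-(2-2/b)^h$ and occur only where $y=1$. So $\bm X=\bm Y+\tau\bm D$ is non-negative for small $\tau>0$, and it is positive on the boundary. Take $\bm A=\bm X$ on the $2h+1$ boundary levels and $a_c=y_c+\ve$ on all other levels. Proration leaves the coherent boundary forecasts unchanged.

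We check that the QTP rule returns $\bm X$ in every block. By strict convexity and the Karush--Kuhn--Tucker conditions, it suffices to write
\[
x_{ij}-a_{ij}=\tau d_{ij}-\ve=\lambda_i+\mu_j+\nu_{ij},
\]
where $\nu_{ij}\ge0$, and $\nu_{ij}=0$ whenever $x_{ij}>0$. A block of $\bm D$ with identical rows or identical columns has such a representation with $\nu=0$. The only other blocks are positive multiples of $\bm K$. For them we use
\[
K_{ij}=\gamma_i+\gamma_j+\mathbf 1_{i,j\ge2},\qquad
\gamma_1=\frac{b-2}{2b},\qquad\gamma_i=-\frac12\quad(i\ge2),
\]
and the fact that $y_{ij}=d_{ij}=0$ for $i,j\ge2$. Thus $\delta_{h,h}\ge\tau(2-2/b)^h$, while $E_{h,h}\to(2h+1)\tau$ as $\ve\to0$. $\Box$

\end{document}
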